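# A Sharp Privacy Limit for Price-Based Economic Dispatch in Multi-energy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed dispatch algorithms are often regarded as private because the agents disclose nothing but prices. This paper determines how much the prices must reveal. We consider a fixed number $m\ge2$ of energy hubs exchanging a fixed number $d$ of carriers, with arbitrary convex costs, bounded capacities and a bounded optimal price. An algorithm learns about the hubs through posted-price or proximal queries, and an observer sees only the resulting prices. Given $\varepsilon^{-\nu}$ queries, $\nu>0$, to compute an $\varepsilon$-accurate dispatch, the least worst-case information revealed beyond the optimal price is $(\max_k k(d-k-\nu)+o(1))\log_2(1/\varepsilon)$ bits as $\varepsilon\to0$, where $k$ ranges over the nonnegative integers. As $\nu\to0$ the coefficient becomes $\lfloor d^2/4\rfloor$, and it vanishes exactly when $\nu\ge d-1$. The lower bound covers randomized algorithms on any network. The matching algorithm uses a confidential aggregator. The leakage disappears to leading order if the costs are separable and the conversion coefficients are public.

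**Keywords:** Multi-energy systems, economic dispatch, dual decomposition, privacy, oracle complexity

## 1. INTRODUCTION

In a multi-energy system (MES), carriers such as electricity, gas and heat are converted into one another inside energy hubs (EHs) (Geidl and Andersson, 2007). Economic dispatch (ED) seeks the cheapest operation of the hubs that balances every carrier. The hubs usually have different owners, who regard their costs and conversion efficiencies as commercial secrets.

This concern is a main motivation for distributed ED (Molzahn et al., 2017). Dual decomposition and dual splitting methods (Falsone et al., 2017; Xu et al., 2019) keep the models local and exchange dual variables, that is, prices. Wang et al. (2020) extended this approach to MESs and argued that their algorithm preserves privacy because only prices are communicated. Such arguments can fail for particular algorithms, whose coordination signals allow private data to be inferred (Dvorkin et al., 2020). Adding noise gives differential privacy but limits the accuracy (Hsu et al., 2016; Han et al., 2017). These results leave open whether a better choice of prices could be both accurate and discreet.

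A natural standard is that an approximate computation should reveal no more than the exact answer (Feigenbaum et al., 2006). With one carrier this is easy to meet, because the prices visited by bisection are determined by the optimal price when it is unique. The same observation underlies secure median protocols (Aggarwal et al., 2004). To our knowledge, the corresponding question for several carriers has not been answered. Tsitsiklis et al. (2021) and Xu et al. (2021) also consider an observer who sees queries but not replies. They hide the minimizer itself, for one-dimensional or separable objectives. Tsitsiklis and Luo (1987) and Basu et al. (2025) count the bits in messages or replies, whereas our replies are free and secret.

The closest technique comes from memory lower bounds. Marsden et al. (2022) force an algorithm to make robustly independent queries near a hidden subspace, and we borrow this idea. See Menart et al. (2026) for recent bounds of that type. Memory and leakage behave differently, however. In fixed dimension, a polylogarithmic number of queries is compatible with $O(d\log(1/\varepsilon))$ bits of memory (Blanchard et al., 2023), while we show that the leakage is then quadratic in $d$.

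This paper finds the exact leading-order trade-off between speed and leakage for general convex costs. The numbers of hubs and carriers are fixed, the capacities and the optimal price are bounded, and the accuracy $\varepsilon$ tends to zero. There are three contributions.

1) Every price-based algorithm with $\varepsilon^{-\nu}$ queries reveals, in the worst case, at least $(\Lambda_d(\nu)-o(1))\log(1/\varepsilon)$ bits beyond the optimal price, where
$$\Lambda_d(\nu)=\max_{k=0,1,2,\dots}k(d-k-\nu).$$
Thus, with two carriers, a uniform error bound $O(N^{-\alpha})$ after $N$ queries with $\alpha>1$ forces unbounded leakage.

2) An algorithm with a confidential aggregator attains this bound for every $d$ and $\nu$. It also attains the least total information in the prices, whose coefficient is $\Lambda_{d+1}(\nu)$.

3) For two carriers, the lower bound already holds for hubs with one dispatch factor, a private efficiency and a convex operating cost. With public efficiencies and separable costs, the excess can be made $o(\log(1/\varepsilon))$.

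Section 2 sets up the model and Section 3 develops the algorithm. Section 4 proves the matching bounds, Section 5 examines two special hub models, and Section 6 concludes.

*Notations:* Logarithms are binary and $L=\log(1/\varepsilon)$, with $0<\varepsilon\le1/2$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector and $Y=[-1,1]^d$. The conjugate of $f$ is $f^*$, and $I(\cdot\,;\cdot)$ is mutual information. The letter $C$ denotes constants that depend only on $d$ and $m$ unless stated otherwise. All maps are assumed measurable.

## 2. PROBLEM FORMULATION

### 2.1 EH Model and ED Problem

Let $h_i(\xi_i)$ be the least cost at which hub $i$ can serve its loads while injecting $\xi_i\in\mathbb R^d$ into the system. Following Wang et al. (2020, Eq. (7)), the ED problem is
$$H^*=\min\Big\{\sum_{i=1}^m h_i(\xi_i):\ \sum_{i=1}^m\xi_i=0\Big\}.\tag{1}$$
In their model $d=2$, and the injection is $D_ix_i$ up to a constant. Here $x_i$ collects two supplies and a transformed dispatch factor, and $D_i=[e_1\ e_2\ u_i]$ with $u_i$ determined by the efficiencies. We allow general convex hubs. The dual functions are $\varphi_i=h_i^*$ and $\varphi=\sum_i\varphi_i$.

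**Assumption 1.** There are $m\ge2$ hubs. Each $h_i$ is proper, closed and convex, with domain in the unit ball. The function $\varphi$ has a global minimizer in $\frac12Y$.

The domain condition is equivalent to $\varphi_i$ being finite and 1-Lipschitz. The *optimal price* $y^*$ is the least-norm minimizer of $\varphi$ in $\frac12Y$. Since $0\in\sum_i\partial\varphi_i(y^*)$, problem (1) has a solution and $H^*=-\varphi(y^*)$. We call $\xi$ an *$\varepsilon$-dispatch* if
$$\sum_ih_i(\xi_i)\le H^*+\varepsilon,\qquad\Big\|\sum_i\xi_i\Big\|_1\le\varepsilon.$$

### 2.2 Communication Model

A *query* consists of a hub $i$ and a proper closed convex function $P$ with $P(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Its *price* is the least-norm minimizer $y$ of $\varphi_i+P$. Its *reply* is $(y,\varphi_i(y),\partial\varphi_i(y))$.

If $P$ is the indicator of a point, the query posts a price and obtains the hub's best responses, as in dual decomposition. A quadratic $P$ gives the proximal step used by ADMM and dual splitting.

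A *price-based algorithm* makes at most $N$ queries, adaptively and possibly at random, and then outputs a dispatch. It has no other access to the instance $h=(h_1,\dots,h_m)$. Its *record* $Z$ is the sequence of prices of its queries. The observer sees only $Z$. Quantities, cost values, random seeds and the final dispatch remain secret, and computation is unlimited. A lower bound in this model therefore applies on any network, provided the overheard messages determine the prices.

**Remark 2.** The algorithm of Wang et al. (2020) communicates vectors $y_{i,k}$. Its first two steps express $D_i(x_{i,k+1}-x_{i,k})$ linearly in the messages of times $k$, $k+1$ and $k+2$. Suppose it is applied directly to (1), with $D_i$ the identity, no smooth term and stepsize $\gamma$. By the Moreau identity, its third step is then a proximal query with price $2y_{i,k+1}-y_{i,k}-(x_{i,k+1}-x_{i,k})/\gamma$. Its messages thus determine its record. Protocols that encrypt the prices, or in which hubs upload their whole models, are outside our setting.

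### 2.3 Leakage

The *excess leakage* and *total leakage* of an algorithm are
$$\mathcal I_{\rm ex}=\sup I(h;Z\mid y^*),\qquad\mathcal I_{\rm tot}=\sup I(h;Z),$$
where the suprema run over random instances satisfying Assumption 1. The first measures what the record adds for someone who already knows the optimal price exactly. Our objective is to minimize both quantities for given $\varepsilon$ and $N$.

## 3. ED ALGORITHM VIA ROUNDED LEVEL SETS

The algorithm follows the level sets of $\varphi$ as they shrink and posts a grid of prices in each. It discloses every level set only up to a constant factor. Spare queries are used to blur some directions.

### 3.1 Blurring of the Level Sets

Let $F=\varphi/(2m\sqrt d)$ and $F^*=\min_YF$. Then
$$F\text{ is convex on }Y,\qquad|F(x)-F(y)|\le\tfrac12\|x-y\|_\infty.\tag{2}$$
Write $\nu\in[0,d]$ as $\nu=d-n+f$ with $n\in\{1,\dots,d\}$ and $f\in[0,1]$. Set
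$$\lambda_j=1\ \ (j<n),\qquad\lambda_n=\varepsilon^f,\qquad\lambda_j=\varepsilon\ \ (j>n),$$
so that $\prod_j\lambda_j=\varepsilon^\nu$. With $\|w\|_\lambda=\max_j\lambda_j|w_j|$, define
$$\tilde F(y)=\min_{x\in Y}\{F(x)+\|y-x\|_\lambda\},\qquad K(t)=\{y\in Y:\tilde F(y)\le F^*+t\}.$$
The function $\tilde F$ is convex and $F^*\le\tilde F\le F$ on $Y$. Hence $K(1)=Y$, every $K(t)$ contains $y^*$, and
$$y^*+\theta(K(t)-y^*)\subset K(\theta t),\qquad0\le\theta\le1.\tag{3}$$

### 3.2 A Codebook of Shapes

Let $\mathcal A$ be the set of lower triangular matrices $A$ in which each $A_{ii}$ is an integer power of two and $A_{ij}\in A_{ii}\mathbb Z$. Such a matrix is a diagonal matrix times a unimodular one. Thus $A\mathbb Z^d$ is the rectangular grid with spacings $A_{ii}$.

**Lemma 3.** There is $R_0=R_0(d)\ge1$ such that every compact convex set $\mathcal C\subset\mathbb R^d$ with nonempty interior satisfies $z+AY\subset\mathcal C\subset z+R_0AY$ for some $z\in\mathbb R^d$ and $A\in\mathcal A$.

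**Proof.** Let $B$ be the unit ball. By the theorem of John (1948), $z+EB\subset\mathcal C\subset z+dEB$ for some $z$ and some invertible $E$. By Cholesky factorization we may take $E$ lower triangular with positive diagonal.

Put $\kappa=d^{-3/2}$. We construct $A=ET$ with $T$ lower triangular. Choose $T_{ii}\in(\kappa/2,\kappa]$ so that $A_{ii}$ is a power of two. For each $j$ and increasing $i>j$, the entry $A_{ij}$ equals $E_{ii}T_{ij}$ plus terms already fixed. Since $A_{ii}\le\kappa E_{ii}$, some $T_{ij}\in[0,\kappa]$ makes it a multiple of $A_{ii}$.

Then $TY\subset B$, and the entries of $T^{-1}$ are bounded in terms of $d$. Both inclusions follow. ∎

### 3.3 Algorithm Development

Fix an integer $b\ge1$. Let $\delta=2^{-b}$, $t_s=\delta^s$ and $R=64R_0+1$. Let $S$ be the least integer with $t_S\le\varepsilon/(8m\sqrt d)$, so that $S\le L/b+C$. All choices below follow fixed deterministic rules.

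---

**Algorithm 1: Low-leakage ED in MESs**

**Initialization:** Let $s=0$ and $o_0=0$, and let $A_0$ be the identity.

**Step 1:** With $t=t_{s+1}$, form
$$\Gamma=\tfrac\delta2A_s\mathbb Z^d\cap(o_s+RA_sY)\cap Y,\qquad X(y)=\{x\in Y\cap t\mathbb Z^d:\|x-y\|_\lambda\le2t\}.$$

**Step 2:** Post each $x\in\bigcup_{y\in\Gamma}X(y)$ to all hubs, in a fixed order. Collect $\varphi_i(x)$ and some $\xi_i(x)\in\partial\varphi_i(x)$.

**Step 3:** Compute $\hat F(y)=\min_{x\in X(y)}\{F(x)+\|y-x\|_\lambda\}$ for $y\in\Gamma$, and
$$\mathcal C=\operatorname{conv}\{y\in\Gamma:\hat F(y)\le\min\nolimits_\Gamma\hat F+2t\}.$$

**Step 4:** Obtain $(z,A)$ from Lemma 3. Set $A_{s+1}=A/4$ and choose $o_{s+1}\in A_{s+1}\mathbb Z^d\cap(z+A_{s+1}Y)$. Increase $s$ by one, and return to Step 1 if $s<S$.

**Step 5:** Choose a probability vector $(w_x)$ on all posted prices that minimizes
$$\sum_xw_x\sum_ih_i(\xi_i(x))+\Big\|\sum_xw_x\sum_i\xi_i(x)\Big\|_1.\tag{4}$$
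Output $\hat\xi_i=\sum_xw_x\xi_i(x)$.

---

**Remark 4.** Step 5 uses only the replies, because $h_i(\xi_i(x))=\langle x,\xi_i(x)\rangle-\varphi_i(x)$. Its weights form an accuracy certificate in the spirit of Nemirovski et al. (2010). Steps 3–5 are performed by an aggregator that keeps the replies confidential. The record is determined by the pairs $(A_s,o_s)$ with $1\le s<S$.

## 4. PRIVACY ANALYSIS

### 4.1 Upper Bound

We first show that the pairs $(A_s,o_s)$ track the level sets.

**Lemma 5.** Run Steps 1–4 on the values of any $F$ satisfying (2). The steps are well defined, and for $0\le s\le S$,
$$K(t_s)\text{ contains a translate of }A_sY,\qquad K(t_s)\subset o_s+RA_sY.\tag{5}$$
Moreover, some posted price $x$ has $F(x)\le F^*+2t_S$.

**Proof.** Inclusion (3) holds for such an $F$ with $y^*$ any minimizer over $Y$. Statement (5) holds at $s=0$. Assume it at $s$, and let $t=t_{s+1}$.

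Clearly $\hat F\ge\tilde F$. For $y\in\Gamma\cap K(t)$, a minimizer $x$ in the definition of $\tilde F(y)$ has $\|y-x\|_\lambda\le t$. Rounding $x$ to $Y\cap t\mathbb Z^d$ moves each coordinate by at most $t/2$. The rounded point lies in $X(y)$, so
$$\hat F(y)\le\tilde F(y)+t/4+t/2\le F^*+2t.\tag{6}$$

By (3) and (5), $p+\delta A_sY\subset K(t)$ for some $p$. For $y\in K(t)$, convexity gives $\frac12(p+y)+\frac\delta2A_sY\subset K(t)$. This set contains the cell of the lattice $\frac\delta2A_s\mathbb Z^d$ in which $\frac12(p+y)$ lies. The vertices of that cell belong to $\Gamma\cap K(t)$, and hence to $\mathcal C$ by (6). In particular $\min_\Gamma\hat F\le F^*+2t$, and
$$\tfrac12(p+K(t))\subset\mathcal C\subset K(4t).$$

Thus Lemma 3 applies. Since $z+AY\subset K(4t)$, (3) shows that $K(t)$ contains a translate of $A_{s+1}Y$. Also,
$$K(t)-z\subset K(4t)-K(4t)\subset4(K(t)-K(t))\subset8(\mathcal C-\mathcal C)\subset64R_0A_{s+1}Y.$$
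This proves (5) at $s+1$. The last assertion follows from (6) at the final stage. ∎

The next lemma counts the shapes that can follow a given one. It is the source of the constant $\lfloor d^2/4\rfloor$. Write $q(p)=\lfloor p^2/4\rfloor$.

**Lemma 6.** Fix $A\in\mathcal A$, $R\ge1$, $\theta\in(0,1]$ and $p\in\{0,\dots,d\}$. Let $\mathcal A'$ consist of those $A'\in\mathcal A$ for which $T=A^{-1}A'$ satisfies
$$|T_{ij}|\le R\ \text{ and }\ |(T^{-1})_{ij}|\le R/\theta\ \text{ for all }i,j,\qquad T_{ii}\ge1/(2R)\ \text{ for }i>p.$$
Then, with $C$ depending only on $d$ and $R$,
$$|\mathcal A'|\le C\log^d(2/\theta)\,\theta^{-q(p)},\qquad\sum_{A'\in\mathcal A'}\frac1{\det T}\le C\log^d(2/\theta)\,\theta^{-q(p+1)}.$$

**Proof.** Each $\tau_i=T_{ii}$ is a power of two in $[\theta/R,R]$, so there are at most $C\log^d(2/\theta)$ diagonals. Fix one, and choose the entries $T_{ij}$, $i>j$, in order of increasing $i-j$.

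We have $A'_{ij}\in A_{ii}\tau_i\mathbb Z$, and $A'_{ij}$ equals $A_{ii}T_{ij}$ plus terms already chosen. Hence $T_{ij}$ lies in a known translate of $\tau_i\mathbb Z$. It also lies in $[-R,R]$. Furthermore, $(T^{-1})_{ij}$ equals $-T_{ij}/(\tau_i\tau_j)$ plus terms already chosen, which confines $T_{ij}$ to a known interval of length $2R\tau_i\tau_j/\theta$. The number of choices is therefore at most
$$n_{ij}=3R\min\{1/\tau_i,\ \tau_j/\theta\}.$$

Rows $i>p$ contribute a constant factor. Among the indices $1,\dots,p$, when $p\ge2$, pair the first column with the last row:
$$n_{l1}\,n_{pl}\le\frac{3R}{\tau_l}\cdot\frac{3R\tau_l}\theta=\frac{9R^2}\theta\quad(1<l<p),\qquad n_{p1}\le\frac{3R^2}\theta.$$
These entries contribute at most $C\theta^{-(p-1)}$. Remove the first and last index and repeat. The exponents add up to $(p-1)+(p-3)+\dots=q(p)$, which proves the first bound.

For the second, add a column $0$ with $n_{i0}=1/\tau_i$, whose product is $1/\det T$. The pairing uses only the bound $C/\tau_i$ in the first column. It therefore applies to the $p+1$ indices $0,\dots,p$. ∎

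**Theorem 7.** Under Assumption 1, for every $\nu\in[0,d]$ and integer $b\ge1$, Algorithm 1 outputs an $\varepsilon$-dispatch using at most $C2^{bd}\varepsilon^{-\nu}L$ queries. With $\Delta=C(b+L\log(2b)/b)$, it satisfies
$$\mathcal I_{\rm ex}\le\Lambda_d(\nu)L+\Delta,\qquad\mathcal I_{\rm tot}\le\Lambda_{d+1}(\nu)L+\Delta.$$

**Proof.** The query count follows from $|\Gamma|\le(4R/\delta+1)^d$ and $|X(y)|\le5^d\varepsilon^{-\nu}$.

*Accuracy.* Taking the maximum over all posted prices $x$, let
$$\check\varphi(y)=\max_x\sum_i\big(\langle y,\xi_i(x)\rangle-h_i(\xi_i(x))\big).$$
This function is convex and $m$-Lipschitz, and it agrees with $\varphi$ at every posted price. Steps 1–4 select prices from function values alone, so they would post the same prices for $\check\varphi$. Lemma 5, applied to $\check\varphi/(2m\sqrt d)$, gives a posted $x$ with
$$\min_Y\check\varphi\ge\varphi(x)-\varepsilon/2\ge-H^*-\varepsilon/2.$$
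By linear programming duality, the minimum of (4) is $-\min_Y\check\varphi$. Convexity of the $h_i$ yields
$$\sum_ih_i(\hat\xi_i)+\Big\|\sum_i\hat\xi_i\Big\|_1\le H^*+\varepsilon/2.$$
Fenchel's inequality at $y^*\in\frac12Y$ gives $\sum_ih_i(\hat\xi_i)\ge H^*-\frac12\|\sum_i\hat\xi_i\|_1$. Hence $\hat\xi$ is an $\varepsilon$-dispatch.

*Leakage of one stage.* Fix $(A_{s-1},o_{s-1})$. We count the pairs $(A_s,o_s)$ that can follow it, over all instances. Let $T=A_{s-1}^{-1}A_s$. From (3), (5) and the symmetry of $Y$, we obtain $TY\subset RY$ and $\delta Y\subset RTY$.

Suppose $\lambda_i\le t_s$. One of the points $y^*\pm e_i$ lies in $Y$, and hence in $K(t_s)$. Thus $e_i\in2RA_sY$, which gives $(A_s)_{ii}\ge1/(2R)$. Since $Y$ contains a translate of $A_{s-1}Y$, we have $(A_{s-1})_{ii}\le1$, and so $T_{ii}\ge1/(2R)$. Lemma 6 therefore applies with $\theta=\delta$ and $p=p_s:=|\{i:\lambda_i>t_s\}|$.

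Given $y^*$ and $A_s$, the center $o_s\in A_s\mathbb Z^d\cap(y^*+RA_sY)$ has at most $(2R+1)^d$ values. Without $y^*$, we still know that $o_s\in o_{s-1}+(R+R^2)A_{s-1}Y$. Once its earlier coordinates are fixed, its $i$-th coordinate has at most $C/T_{ii}$ values. It thus has at most $C/\det T$ values in all.

Consequently, the logarithm of the number of possible pairs is at most $bq(p_s)+C\log(2b)$ given $y^*$. Without $y^*$, it is at most $bq(p_s+1)+C\log(2b)$.

*Summation.* At most $fL/b$ stages $s\ge1$ have $t_s\ge\varepsilon^f$, and there $p_s\le n-1$. At most $(1-f)L/b+1$ stages have $\varepsilon\le t_s<\varepsilon^f$, and there $p_s\le n$. At most $C$ stages remain. For fixed $y^*$, the logarithm of the number of possible records is therefore at most
$$\big(fq(n-1)+(1-f)q(n)\big)L+\Delta.$$
For $k=\lfloor n/2\rfloor$ we have $q(n)=k(n-k)$ and $q(n-1)=k(n-1-k)$. The coefficient of $L$ thus equals $k(d-k-\nu)\le\Lambda_d(\nu)$.

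This bounds $I(h;Z\mid y^*)$ for every random instance. Replacing $n$ by $n+1$ in the last calculation bounds $I(h;Z)$. ∎

### 4.2 Lower Bound

We hide a small dispatch problem in a thin neighborhood of a random $k$-dimensional plane in price space. Its data are revealed in nested layers, a device going back to Nemirovski and Yudin (1983). Each layer is shared between two hubs, so a single query is unlikely to pass through it, whatever function $P$ it uses.

*The plane.* Fix $k\in\{0,\dots,d-1\}$ and write $y=(y',y'')\in\mathbb R^k\times\mathbb R^{d-k}$. Let
$$\rho=1/L,\qquad r_\ell=\rho^\ell,\qquad\sigma=32\varepsilon/r_{k+1}^2,$$
with $\varepsilon$ so small that $\rho,\sigma\le1/8$. Draw the entries of $G\in\mathbb R^{(d-k)\times k}$ uniformly from $[1/(2d),1/d]$ and those of $c\in\mathbb R^{d-k}$ uniformly from $[-1/4,1/4]$, all independently. Then $\|G\|\le1/2$. Define
$$M(y)=\big(y',\ (y''-Gy'-c)/\sigma\big).$$
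On the plane $y''=Gy'+c$, converters with input coefficients $G$ and unit costs $c$ exactly break even.

*The layers.* Let $\omega(v)=\|v\|^2/2$ for $\|v\|\le2$ and $\omega(v)=2\|v\|-2$ otherwise. Fix a smooth map $\chi:\mathbb R^d\to\mathbb R^d$ with $\chi(v)=v$ for $\|v\|\le1/2$ and $\chi(v)=0$ for $\|v\|\ge1$. Choose $\eta\in(0,1/4]$ so that the Hessian of $\langle a,\chi\rangle$ has norm at most one whenever $\|a\|\le\eta$.

For $i=1,2$ and $0\le j\le k$, draw $a_{ij}$ independently and uniformly from the ball of radius $\eta$ in the span of the first $\max\{k,1\}$ coordinates. For $0\le\ell\le k+1$, set
$$z_\ell=-\frac12\sum_{j<\ell}r_j(a_{1j}+a_{2j}),\qquad\Psi_i^\ell(v)=\omega(v)+\sum_{j<\ell}r_j^2\Big\langle a_{ij},\chi\Big(\frac{v-z_j}{r_j}\Big)\Big\rangle.$$
*Instance $\ell$* has $\varphi_i=\frac\sigma4\Psi_i^\ell\circ M$ for $i=1,2$ and $\varphi_i=0$ for $i>2$, with $h_i=\varphi_i^*$. The *true instance* is instance $k+1$.

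We check that these instances satisfy Assumption 1. Let $B_\ell$ be the closed ball with center $z_\ell$ and radius $r_\ell$. Since $\|z_{\ell+1}-z_\ell\|\le r_\ell/4$, the ball $B_{\ell+1}$ lies within distance $3r_\ell/8$ of $z_\ell$, where the $\ell$-th perturbation is affine. The Hessians of the perturbations thus have disjoint supports inside $B_0$. Hence $\Psi_i^\ell$ is convex with a 2-Lipschitz gradient.

It is also 2-Lipschitz, being convex and equal to $\omega$ outside $B_0$. The linear part of $\sigma M$ has norm at most $3/2$, so $\varphi_i$ is 1-Lipschitz. Finally,
$$\nabla\Psi_i^\ell(v)=v+\sum_{j<\ell}r_ja_{ij}\qquad\text{on }B_\ell.\tag{7}$$
The unique optimal price of instance $\ell$ is therefore $M^{-1}(z_\ell)$. It lies in $\frac12Y$ because $\|z_\ell\|\le2/7$. For $k\ge1$ it also lies on the plane.

**Lemma 8.** Suppose two finite convex dual functions agree outside a closed set $U$. If the price of a query lies outside $U$ for one of them, then both give the same reply.

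**Proof.** After $P$ is added, the two convex functions agree near that price. The price is thus a local, hence global, minimizer of both, and their sets of minimizers agree near it. A point that locally minimizes the norm over a convex set does so globally. The prices therefore coincide, and so do the values and subdifferentials. ∎

**Lemma 9.** Suppose a price-based algorithm outputs an $\varepsilon$-dispatch for the true instance with probability at least $\pi$. Then, with probability at least $\pi-C\rho$, its record contains prices $x_0,\dots,x_k$ such that
$$\|x_\ell''-Gx_\ell'-c\|\le\sigma\ \ (0\le\ell\le k),\qquad|\det(x_1'-x_0',\dots,x_k'-x_0')|\ge V,\tag{8}$$
where $V=r_1\cdots r_k$, and empty products and determinants equal one. If $k\ge1$, then on the same event (8) also holds with $y^*$ in place of $x_k$.

**Proof.** Run the algorithm on all instances with the same random seed. Let $\mathcal G_\ell$ be the $\sigma$-field generated by the seed, $G$, $c$ and the $a_{ij}$ with $j<\ell$. Put $U_\ell=M^{-1}(B_\ell)$.

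Instances $\ell,\dots,k+1$ agree outside $U_\ell$. By Lemma 8, their runs coincide until they make a common first query whose price lies in $U_\ell$. Call this query $Q_\ell$, if it exists. Its existence and identity are $\mathcal G_\ell$-measurable. Since the sets $U_\ell$ are nested, the existence of $Q_\ell$ implies that of $Q_0,\dots,Q_{\ell-1}$.

Let $x_\ell\in U_\ell$ be the price of $Q_\ell$ in instance $\ell+1$. The query addresses only one hub. Given $\mathcal G_\ell$, the points $x_0,\dots,x_{\ell-1}$ are thus fixed, and $x_\ell$ depends on at most one of $a_{1\ell},a_{2\ell}$.

For $\ell<k$, call layer $\ell$ *bad* if $Q_\ell$ exists and
$$\operatorname{dist}\big(z_{\ell+1}',\operatorname{aff}\{x_0',\dots,x_\ell'\}\big)\le2r_{\ell+1}.$$
Condition on $\mathcal G_\ell$ and on that one of $a_{1\ell},a_{2\ell}$ on which $x_\ell$ may depend. The affine hull is then a fixed proper affine subspace of $\mathbb R^k$. The other vector makes $z_{\ell+1}'$ uniform in a ball of radius $\eta r_\ell/2$. Each layer is therefore bad with probability at most $C\rho$.

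Suppose $Q_k$ exists and no layer is bad. For $\ell<k$ we then have $x_\ell\notin U_{\ell+1}$, so $x_\ell$ occurs in the true record by Lemma 8. The price $x_k$ occurs there by definition. Every $y\in U_{\ell+1}$ has $y'$ at distance at least $r_{\ell+1}$ from $\operatorname{aff}\{x_0',\dots,x_\ell'\}$. Multiplying these distances gives the determinant bound in (8). The other bound holds throughout $U_0$. Since $y^*\in U_k$, it may replace $x_k$.

It remains to bound the probability of success when $Q_k$ does not exist. In that case the output $\xi$ equals the output on instance $k$, which is $\mathcal G_k$-measurable. If it is an $\varepsilon$-dispatch for the true instance, then
$$\sum_i\big(h_i(\xi_i)+\varphi_i(y^*)-\langle y^*,\xi_i\rangle\big)\le2\varepsilon.$$
All summands are nonnegative, so $\varphi_1(y)\ge\varphi_1(y^*)+\langle\xi_1,y-y^*\rangle-2\varepsilon$ for all $y$. In the variable $v=M(y)$, this reads
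$$\Psi_1^{k+1}(v)\ge\Psi_1^{k+1}(z_{k+1})+\langle\zeta,v-z_{k+1}\rangle-8\varepsilon/\sigma$$
for a $\mathcal G_k$-measurable vector $\zeta$.

Let $g=\nabla\Psi_1^{k+1}(z_{k+1})$. Taking $v=z_{k+1}+(\zeta-g)/2$ and using the 2-Lipschitz gradient gives
$$\|\zeta-g\|^2\le32\varepsilon/\sigma=r_{k+1}^2.\tag{9}$$
By (7), $g=\frac12\sum_{j\le k}r_j(a_{1j}-a_{2j})$. Given $\mathcal G_k$ and $a_{2k}$, this vector is uniform in a ball of radius $\eta r_k/2$ and dimension at least one. Hence (9) has probability at most $C\rho$. A union bound completes the proof. ∎

We use the following form of Fano's inequality, obtained by data processing for relative entropy (Cover and Thomas, 2006). Suppose $\Theta\in\mathcal L(W)$ with probability at least $\pi$, while $\Pr(\Theta\in\mathcal L(w))\le\mu\le1$ for each fixed $w$. Then
$$I(\Theta;W)\ge\pi\log(1/\mu)-1.\tag{10}$$

**Theorem 10.** Let $0\le k<d$ and let $\varepsilon$ be sufficiently small. Suppose a price-based algorithm with at most $N\ge1$ queries outputs an $\varepsilon$-dispatch with probability at least $\pi$ on the random true instance above. Then
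$$I(h;Z\mid y^*)\ge\pi k\big((d-k)L-\log N\big)-C\log L,\tag{11}$$
$$I(h;Z)\ge\pi(k+1)\big((d-k)L-\log N\big)-C\log L.\tag{12}$$

**Proof.** Let $\mathcal L(Z)$ be the set of pairs $(G,c)$ for which some $k+1$ prices of $Z$ satisfy (8). For a fixed tuple of prices, each row of $[c\ G]$ is confined to a set of volume at most $(2\sigma)^{k+1}/V$. The density of $(G,c)$ is at most $C$. For every fixed record, $\mathcal L$ therefore has probability at most
$$\mu=CN^{k+1}\sigma^{(k+1)(d-k)}V^{-(d-k)}.$$
We have $\log(1/\sigma)\ge L-C\log L$ and $\log(1/V)\le C\log L$. Apply (10) with the probability $\pi-C\rho$ from Lemma 9. The loss $C\rho$ costs only a constant because $\rho L=1$. Since $I(h;Z)\ge I(G,c;Z)$, this gives (12). If $\mu>1$ or $\pi<C\rho$, then (12) is trivial for large $C$.

For (11) we may assume $k\ge1$. By Lemma 9, with probability at least $\pi-C\rho$, some $k$ prices satisfy
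$$\|x_\ell''-(y^*)''-G(x_\ell'-(y^*)')\|\le\sigma,\qquad\big|\det(x_\ell'-(y^*)')_{\ell<k}\big|\ge V.$$
Given $(Z,y^*)$, these conditions confine $G$ to a set of prior probability at most $CN^k\sigma^{k(d-k)}V^{-(d-k)}$. By (10), $I(G;Z,y^*)$ is at least the right side of (11).

Let $a$ denote all the $a_{ij}$, which are independent of $G$. Given $a$, the component $(y^*)'$ is fixed and $(y^*)''$ lies in a cube of side one. Given also $G$, the latter is uniform on a cube of side $1/2$. Comparing differential entropies gives
$$I(G;y^*)\le I(G;y^*\mid a)\le d-k.\tag{13}$$
Finally, $I(h;Z\mid y^*)\ge I(G;Z\mid y^*)=I(G;Z,y^*)-I(G;y^*)$. ∎

### 4.3 The Trade-off

**Theorem 11.** Fix $d\ge1$, $m\ge2$ and $\nu\ge0$. Let $N=N(\varepsilon)$ satisfy $N/L\to\infty$ and $(\log N)/L\to\nu$ as $\varepsilon\to0$. Consider price-based algorithms that use at most $N$ queries and output an $\varepsilon$-dispatch on every instance satisfying Assumption 1. Over these algorithms,
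$$\inf\mathcal I_{\rm ex}=\big(\Lambda_d(\nu)+o(1)\big)L,\qquad\inf\mathcal I_{\rm tot}=\big(\Lambda_{d+1}(\nu)+o(1)\big)L.$$
The same holds if the algorithms may fail with probability $o(1)$.

**Proof.** The lower bounds follow by maximizing (11) and (12) over $k$, together with the nonnegativity of mutual information.

For the upper bounds, run Algorithm 1 with a fixed $b$ and a parameter $\nu'$. Take $\nu'=0$ if $\nu=0$, and $0\le\nu'<\min\{\nu,d\}$ otherwise. By Theorem 7 it uses at most $N$ queries for small $\varepsilon$. Let $\varepsilon\to0$, then $b\to\infty$ and $\nu'\to\min\{\nu,d\}$. Both coefficients are continuous in $\nu$ and vanish for $\nu\ge d$, which finishes the proof. ∎

Table 1. Least leakage, in units of $\log(1/\varepsilon)$ bits

| Carriers $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Excess, $N=\varepsilon^{-o(1)}$ | 0 | 1 | 2 | 4 | 6 | 9 |
| Excess, $N=1/\varepsilon$ | 0 | 0 | 1 | 2 | 4 | 6 |
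| Total, $N=\varepsilon^{-o(1)}$ | 1 | 2 | 4 | 6 | 9 | 12 |

**Remark 12.** We have $\Lambda_d(\nu)=0$ exactly when $\nu\ge d-1$. For $d\ge2$, the best uniform convergence exponent compatible with excess leakage $o(L)$ is therefore $1/(d-1)$. The proof of (11) also gives an explicit attack. The observer fits a plane through $y^*$ and each $k$-tuple of prices. With probability at least $\pi-o(1)$, one of these at most $N^k$ candidates gives all $k(d-k)$ conversion coefficients to accuracy $\varepsilon L^{O(1)}$.

## 5. TWO HUB MODELS

This section shows that the distinction between private and public efficiencies matters even for simple hubs.

### 5.1 Private Efficiencies

With fixed supplies, a hub of Wang et al. (2020) moves along a segment with direction $u_i$ as its dispatch factor varies. Their model charges nothing for this motion. Once it carries a convex operating cost, such hubs attain the two-carrier bound.

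**Proposition 13.** Let $d=2$ and $m\ge3$. For small $\varepsilon$, bound (11) with $k=1$ holds for a random instance satisfying Assumption 1 in which two hubs operate on segments, a third exchanges only the first carrier, and any others are idle.

**Proof.** Take $G$, $c$ and $\rho$ as in Section 4.2, and let $\sigma=32\varepsilon/\rho^2$. Use the one-dimensional versions of $\omega$, $\chi$ and $\eta$. Let $\psi_i=\omega+a_i\chi$, with $a_1,a_2$ independent and uniform on $[-\eta,\eta]$. With $u(y)=(y_2-Gy_1-c)/\sigma$, set
$$\varphi_1=\tfrac\sigma4\psi_1(u),\qquad\varphi_2=\tfrac\sigma4\psi_2(u+y_1),\qquad\varphi_3=\tfrac\sigma4\omega(y_1).$$
These functions are convex and 1-Lipschitz. Their conjugates have as domains segments with directions $(-G,1)$, $(\sigma-G,1)$ and $(1,0)$. The unique optimal price lies in $\frac12Y$ and satisfies
$$y_1^*=(a_1-a_2)/3,\qquad u(y^*)=-(2a_1+a_2)/3,\qquad\psi_1'(u(y^*))=y_1^*.$$

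Compare the run with the run for $a_1=a_2=0$, using Lemma 8 with $U=\{|u|\le1\}\cup\{|u+y_1|\le1\}$. If no price enters $U$, the output equals that of the comparison run, which is independent of $(a_1,a_2)$. The argument for (9), applied along $e_2$, shows that success requires $|4\langle\xi_1,e_2\rangle-y_1^*|\le\rho$. This has probability at most $C\rho$.

Otherwise, the first price $x$ in $U$ depends on at most one of $a_1,a_2$, given $G$, $c$ and the seed. Hence $|x_1-y_1^*|\ge\rho$ except with probability $C\rho$. Since $|u(x)|\le1+|x_1|$, we then have
$$\Big|\frac{x_2-y_2^*}{x_1-y_1^*}-G\Big|\le\frac{\sigma(2+|x_1-y_1^*|)}{|x_1-y_1^*|}\le\frac{3\sigma}\rho.$$
Thus, with probability at least $\pi-C\rho$, the pair $(Z,y^*)$ confines $G$ to a set of length at most $6N\sigma/\rho$. Inequalities (10) and (13) conclude the proof as before. ∎

### 5.2 Public Efficiencies

Suppose the matrices $D_i$ are fixed and public, each decision variable has its own convex cost and bounded range, and there are no further local constraints. The costs, ranges and loads remain private. Then
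$$\varphi(y)=\langle w,y\rangle+\sum_{j=1}^J\psi_j(\langle u_j,y\rangle),\tag{14}$$
where the $u_j$ are the nonzero columns of the $D_i$, and the $\psi_j$ are finite convex functions.

**Proposition 14.** Restrict the instances of Assumption 1 to the form (14) with fixed $u_1,\dots,u_J$. Then Algorithm 1 with $\nu=0$ has $\mathcal I_{\rm ex}\le CS\log(2b)$, where $C$ may also depend on $J$. In particular, excess leakage $o(L)$ is achievable with any budget such that $N/L\to\infty$.

**Proof.** Here $\tilde F=F$ on $Y$. Choose subgradients of the $\psi_j$ that certify $0\in\partial\varphi(y^*)$, and subtract the corresponding tangents. This gives
$$F(y)-F^*=\sum_j\beta_j(\langle u_j,y-y^*\rangle)$$
with convex $\beta_j\ge0$ and $\beta_j(0)=0$.

Let $E_j(t)$ be the interval of those $r\in\langle u_j,Y-y^*\rangle$ with $\beta_j(r)\le t$. It contains zero in its interior. The interval $E_j(1)$ is the whole range, and $\delta E_j(t)\subset E_j(\delta t)\subset E_j(t)$. Round the absolute values of the endpoints up to powers of two. Given $y^*$, the rounded intervals then have at most $(b+1)^{2J}$ possible continuations at each stage.

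Let $\Pi(t)$ be the set of $y\in Y$ for which every $\langle u_j,y-y^*\rangle$ lies in its rounded interval. By convexity,
$$K(t)\subset\Pi(t)\subset y^*+2J(K(t)-y^*).$$
Consider two instances with the same $y^*$ and $\Pi(t_s)$. By (5), their matrices $A_s$ and $A_s'$ are such that $A_s^{-1}A_s'$ and its inverse have entries bounded by $2JR$. Lemma 6, with $\theta=1$, $p=d$ and $2JR$ in place of $R$, leaves at most $C$ choices of $A_s$. Each allows at most $(2R+1)^d$ centers.

There are thus at most $(C(b+1)^{2J})^S$ records for each $y^*$, which proves the bound. The last claim follows by letting $b\to\infty$ sufficiently slowly. ∎

## 6. CONCLUSION

For general convex hubs with bounded capacities and a bounded optimal price, we determined the leading-order information that price-based ED must disclose at each query budget. With one carrier, fast dispatch need reveal essentially nothing beyond the optimal price. With $d\ge2$ carriers, it must reveal about $\lfloor d^2/4\rfloor\log(1/\varepsilon)$ further bits in the worst case, and removing this term takes $\varepsilon^{-(d-1)+o(1)}$ queries.

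The results are asymptotic for fixed $d$ and $m$, and the hard instances become ill-conditioned as $\varepsilon$ decreases. Algorithm 1 establishes sharpness, but it uses an aggregator and its query count is exponential in $d$. The trade-off under a bounded condition number, and its attainment by neighbor-to-neighbor protocols, are not addressed here.
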